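\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\trsp}{^\top}
\newcommand{\toP}{\overset{P}{\rightarrow}}
\newcommand{\Un}{\mathcal{U}_n}

\title{A convexity proof of the Central Limit Theorem\\ for performance-based regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}
We give an elementary proof of the Central Limit Theorem of El Karoui, Lim and Vahn for the mean-CVaR portfolio with sample variance penalties of fixed weight. The theorem concerns $o_P(1/n)$-minimizers. It assumes iid returns with a density and a finite fourth moment, and a nonsingular second-order expansion of the population objective at its minimum. The penalized objective need not be convex. We show that, with probability tending to one, it satisfies the convexity inequality whenever the intermediate point is near the population solution, wherever the endpoints lie. This reduces the theorem to one variance computation, with no empirical process theory, no compactness assumption, and no preliminary proof of consistency or of a rate. We also obtain short proofs of consistency (given a finite second moment and a unique population solution) and of the tightness of the convex relaxation.

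\section{Introduction}

Empirical Conditional Value-at-Risk (CVaR) can be minimized by linear programming [\citet{RU}], but the resulting portfolio rests on a few tail observations and is unstable. To stabilize it, \citet{ELV}, henceforth ELV, introduce performance-based regularization (PBR), which penalizes the sample variances of the estimated return and risk. The method is developed further in \citet{BEL}.

The main theoretical result of ELV, their Theorem 3, is a Central Limit Theorem (CLT) for the penalized solution. Their proof confines the solution to a compact set and then establishes, in separate steps, a uniform law of large numbers, consistency, the $\sqrt n$ rate, and a uniform local expansion. These steps use bracketing numbers, two results on U-processes from \citet{AG}, and the maximal inequalities behind Lemma 19.31 and Theorem 5.52 of \citet{vdV}. One could avoid U-processes by writing each variance as a minimum over an extra centering variable; \citet{GKL} use a similar variable for smooth robust optimization problems. Applying the general theory of nonsmooth M-estimators to the enlarged problem would still take a consistency proof and maximal inequalities.

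For \emph{convex} objectives a much shorter route is known, in which an expansion at each fixed point suffices [\citet{Hab}, \citet{Pol}, \citet{Nie}, \citet{HP}]. It extends to U-statistics with convex kernels [\citet{Bose}, \citet{Bru}]. These results do not apply directly to PBR, because the variance of a convex loss need not be convex. \citet{DN} respond to the same obstacle by passing to a convex surrogate, which agrees with their penalized objective when certain weights on the observations are nonnegative. This is the condition that defines the \emph{domain of monotonicity} of a mean-variance functional [\citet{MMRT}].

In this paper, we observe that the PBR solution falls inside this domain automatically, however large the penalty. The reason is the first-order condition for the threshold variable in the formula for CVaR. The argument for convex objectives then applies to the original estimator. That argument is due to the authors cited above, and we follow the version of \citet{HP}; the variance formula we use is from \citet{Hoe}. Our contribution is to show that it applies to PBR (Lemmas~\ref{lem:jensen} and~\ref{lem:inside}). We reprove the borrowed steps, so the only limit theorems we invoke are dominated convergence, the law of large numbers and the classical CLT.

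We prove the theorem for all penalty weights, under a subset of the assumptions of ELV on the model. One point in their statement needs correcting: the estimator must minimize the objective to within $o_P(1/n)$. This is the tolerance their proof uses, and with the printed tolerance $o_P(1)$ the statement is false (Remark 4).

Sec.~\ref{sec:setup} fixes the notation. Sec.~\ref{sec:pbr} treats the convex relaxation and is not needed for the CLT. Sec.~\ref{sec:theory} contains the two key lemmas and the asymptotic results. Our Theorems 1--3 are numbered as in ELV, and their proofs are in the appendices.

\section{Mean-CVaR portfolio optimization}\label{sec:setup}

\textbf{Notations.} We write $\toP$ and $\Rightarrow$ for convergence in probability and in distribution, and $|\cdot|$ for the Euclidean norm. ``With high probability'' means with probability tending to one as $n\to\infty$. For $z\in\R^n$, $n\geq2$, we put
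\[
\bar z=\frac1n\sum_{i=1}^n z_i,\qquad s^2(z)=\frac1{n-1}\sum_{i=1}^n(z_i-\bar z)^2 .
\]

\noindent\textbf{Setup.} The log-returns $X,X_1,X_2,\ldots$ are iid vectors in $\R^p$, with $p$ fixed and $\E|X|^2<\infty$. Their mean and covariance are $\mu$ and $\Sigma$, and the usual unbiased estimates from $X_1,\ldots,X_n$ are $\hat\mu_n$ and $\hat\Sigma_n$. A portfolio is a vector $w\in\R^p$ with $w\trsp1_p=1$. Following \citet{RU}, its empirical CVaR at a fixed level $\beta\in(0,1)$ is
\[
\min_{\alpha\in\R}\ \alpha+\frac{1}{n(1-\beta)}\sum_{i=1}^n(-w\trsp X_i-\alpha)^+ .
\]

\section{Performance-based regularization}\label{sec:pbr}

Given a target return $R$ and bounds $U_1,U_2$, let
\[
W=\{w:\ w\trsp\hat\mu_n=R,\ w\trsp1_p=1,\ w\trsp\hat\Sigma_nw\leq nU_1\}.
\]
The constrained form of PBR is
\begin{equation}\tag{CVaR-pen}\label{eq:pen}
\begin{array}{cl}
\displaystyle\min_{\alpha,w,z}&\alpha+\bar z/(1-\beta)\\
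s.t.&w\in W,\quad s^2(z)\leq n(1-\beta)^2U_2,\\
&z_i=(-w\trsp X_i-\alpha)^+,\quad i=1,\ldots,n.
\end{array}
\end{equation}
Its convex relaxation replaces the last line by
\begin{equation}\tag{CVaR-relax}\label{eq:relax}
z_i\geq0,\qquad z_i\geq-w\trsp X_i-\alpha,\qquad i=1,\ldots,n.
\end{equation}
Any slack in \eqref{eq:relax} can be moved to the smallest coordinates of $z$ without increasing the variance, and then traded at a profit for a higher threshold $\alpha$. Truncations of this kind also appear in \citet{MMRT}. The argument gives the following.

\begin{theorem}\label{thm:relax}
For any data, \eqref{eq:pen} and \eqref{eq:relax} have the same optimal value and the same optimal solutions.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:relax}.
\end{proof}

\noindent\textbf{Remark 1 -- There is no exceptional case.}
Let $\eta_1,\eta_2$ be the multipliers of the two families of constraints in \eqref{eq:relax}. ELV prove tightness when the optimal $\eta_2$ differs from $1_n/n$, and otherwise add a dual constraint $\eta_1\trsp1_n\geq\delta$ with $\delta>0$ small. Theorem~\ref{thm:relax} covers both cases. The added constraint is in fact automatic. The Lagrangian is affine in $\alpha$ and along $z+t1_n$, so it is bounded below only if $\eta_2\trsp1_n=1$ and $(\eta_1+\eta_2)\trsp1_n=1/(1-\beta)$. These force $\eta_1\trsp1_n=\beta/(1-\beta)$.

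\section{Theory}\label{sec:theory}

\subsection{Preliminaries}

As in ELV, the asymptotic results concern the problem in which the return and variance constraints enter the objective with fixed weights $\lambda_0,\lambda_1,\lambda_2\geq0$. Write $\theta=(\alpha,v)\in\R\times\R^{p-1}$ and $w=(1-v\trsp1_{p-1},\,v\trsp)\trsp$, and let
\[
z_\theta(x)=(-w\trsp x-\alpha)^+,\qquad
m_\theta(x)=\alpha+\frac{z_\theta(x)}{1-\beta}-\lambda_0w\trsp x .
\]
With $z(\theta)=(z_\theta(X_1),\ldots,z_\theta(X_n))$, the empirical and population objectives are
\begin{align*}
M_n(\theta)&=\frac1n\sum_{i=1}^nm_\theta(X_i)+\lambda_1w\trsp\hat\Sigma_nw+\lambda_2s^2(z(\theta)),\\
M(\theta)&=\E M_n(\theta)=\E m_\theta(X)+\lambda_1w\trsp\Sigma w+\lambda_2\Var z_\theta(X).
\end{align*}
For a symmetric kernel $k$, put $\Un k=\binom n2^{-1}\sum_{i<j}k(X_i,X_j)$. Then $M_n(\theta)=\Un m^U_\theta$, where\footnote{This is the kernel in Eq.~(15) of ELV, in terms of which their CLT is stated. Their Eq.~(9) prints $\lambda_1/n$ where the kernel and their Corollary 1 have $\lambda_1$.}
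\[
m^U_\theta(x,y)=\frac{m_\theta(x)+m_\theta(y)}2+\frac{\lambda_1}2[w\trsp(x-y)]^2+\frac{\lambda_2}2[z_\theta(x)-z_\theta(y)]^2 .
\]
Both $w\trsp x$ and $z_\theta(x)$ are Lipschitz in $\theta$ with constant $C_0(1+|x|)$, where $C_0$ depends only on $p$. Hence on each bounded set of parameters there is a constant $C$ with
\begin{equation}\label{eq:lip}
|m^U_\theta(x,y)-m^U_{\theta'}(x,y)|\leq C(1+|x|^2+|y|^2)\,|\theta-\theta'| .
\end{equation}
In particular, $M$ is continuous.

Throughout, we assume $M$ has a minimizer $\theta_0=(\alpha_0,v_0)$, with portfolio $w_0$. The estimator $\hat\theta_n$ is any random vector in $\R^p$, and its optimization error is
\[
\varepsilon_n=M_n(\hat\theta_n)-\inf_{\theta\in\R^p}M_n(\theta)\geq0.
\]

\subsection{Convexity near the population solution}

A convex function of convex functions is convex provided the outer function is nondecreasing. The first lemma records that monotonicity is needed only at the intermediate point. Define
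\[
D_n=\{\theta:\ 2\lambda_2(1-\beta)\,\bar z(\theta)\leq1-1/n\}.
\]

\begin{lemma}\label{lem:jensen}
Let $\theta',\theta''\in\R^p$ and $t\in[0,1]$. If $\theta=(1-t)\theta'+t\theta''$ belongs to $D_n$, then
\[
M_n(\theta)\leq(1-t)M_n(\theta')+tM_n(\theta'').
\]
\end{lemma}
\begin{proof}
Let $\Phi(z)=\bar z/(1-\beta)+\lambda_2s^2(z)$, a convex function on $\R^n$. Since $M_n(\theta)-\Phi(z(\theta))$ is a convex quadratic in $\theta$, it suffices to treat $\Phi(z(\theta))$. At $z=z(\theta)$,
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial z_i}=\frac1{n(1-\beta)}+\frac{2\lambda_2(z_i-\bar z)}{n-1}\geq0,
\end{equation}
because $z_i\geq0$ and $\theta\in D_n$. Each $z_\theta(X_i)$ is convex in $\theta$, so $y=(1-t)z(\theta')+tz(\theta'')$ satisfies $y\geq z$ coordinatewise. Thus
\[
\Phi(z)\leq\Phi(z)+\nabla\Phi(z)\trsp(y-z)\leq\Phi(y)\leq(1-t)\Phi(z(\theta'))+t\Phi(z(\theta'')).\qedhere
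\]
\end{proof}

The set $D_n$ shrinks as $\lambda_2$ grows. The second lemma shows that the population solution moves with it and stays in its interior.

\begin{lemma}\label{lem:inside}
We have $2\lambda_2\E z_{\theta_0}(X)\leq1$. Consequently, there is a fixed $r>0$ such that $D_n$ contains the ball $\{|\theta-\theta_0|\leq r\}$ with high probability.
\end{lemma}
\begin{proof}
Let $Z=z_{\theta_0}(X)$ and $q=P(Z=0)$. Raising $\alpha_0$ by $t\geq0$ replaces $Z$ by $(Z-t)^+$. By dominated convergence, the first and second moments of $(Z-t)^+$ have right derivatives $-(1-q)$ and $-2\E Z$ at $t=0$. Its variance therefore has right derivative $-2q\E Z$. As $\theta_0$ minimizes $M$,
\[
0\leq1-\frac{1-q}{1-\beta}-2\lambda_2q\,\E Z\leq q\,(1-2\lambda_2\E Z).
\]
The first inequality rules out $q=0$, so $2\lambda_2\E Z\leq1$.

On the ball of radius $r$ we have $z_\theta(x)\leq g(x):=z_{\theta_0}(x)+C_0r(1+|x|)$. Since $\beta>0$, we can fix $r>0$ with $2\lambda_2(1-\beta)\E g(X)<1$. The law of large numbers for the single function $g$ completes the proof.
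\end{proof}

\noindent\textbf{Remark 2 -- Convexity can fail outside $D_n$.}
When $\alpha$ crosses an untied loss $-w\trsp X_i$, the slope of $M_n$ in $\alpha$ jumps by the derivative in \eqref{eq:grad} with $z_i=0$. Outside $D_n$ this jump is negative. For example, with two losses $0$ and $d>0$, the jump at $\alpha=0$ is $1/(2(1-\beta))-\lambda_2d$.

\subsection{Consistency of $\hat\theta_n$}

The two lemmas are used as follows. Suppose $M_n$ is larger on a small sphere in $D_n$ than at its center. By Lemma~\ref{lem:jensen}, it is then larger everywhere outside the sphere, including where it is not convex. Centering the sphere at $\theta_0$ gives consistency.

\begin{theorem}\label{thm:cons}
Suppose $\E|X|^2<\infty$, the minimizer $\theta_0$ is unique, and $\varepsilon_n=o_P(1)$. Then $\hat\theta_n\toP\theta_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

\subsection{Central Limit Theorem for $\hat\theta_n$}

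For the CLT we take a sphere of radius $\delta/\sqrt n$, centered at the minimizer of a quadratic approximation to $M_n$. Theorem~\ref{thm:cons} is not used. Let $\dot m^U(x,y)$ be the gradient of $\theta\mapsto m^U_\theta(x,y)$ at $\theta_0$, set to zero where it does not exist, and let
\[
\psi(x)=2\E\,\dot m^U(x,X)-\E\,\dot m^U(X_1,X_2).
\]
This is the function that ELV denote by $\dot m^1$.

\begin{theorem}\label{thm:clt}
Fix $\lambda_0,\lambda_1,\lambda_2\geq0$, let $\theta_0$ minimize $M$, and let $\varepsilon_n=o_P(1/n)$. Suppose:

Assumption A. $\E|X|^4<\infty$ and $P(w_0\trsp X+\alpha_0=0)=0$.

Assumption B. $M(\theta_0+u)=M(\theta_0)+\frac12u\trsp Vu+o(|u|^2)$ as $u\to0$, with $V$ symmetric and nonsingular.

\noindent Then $\E\psi(X)=0$, $\E|\psi(X)|^2<\infty$, and
\[
\sqrt n(\hat\theta_n-\theta_0)=-V^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)+o_P(1).
\]
\end{theorem}
\begin{proof}
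See Appendix~\ref{app:clt}.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:clt},
\[
\sqrt n(\hat\theta_n-\theta_0)\Rightarrow\mathcal N\big(0,\ V^{-1}\E[\psi(X)\psi(X)\trsp]V^{-1}\big).
\]
\end{corollary}
\begin{proof}
Apply the classical CLT to the iid vectors $\psi(X_i)$.
\end{proof}

\noindent\textbf{Remark 3 -- Comparison of assumptions.}
ELV assume that $X$ has a density and a finite fourth moment. This implies Assumption A, since $w_0\neq0$. Assumption B is their Assumption 4. We do not assume that $\hat\theta_n$ stays in a fixed compact set, that $M$ is bounded away from its minimum at infinity (their Assumption 1), or their Assumption 3. The case $\lambda_1=\lambda_2=0$ needs no separate treatment.

\medskip
\noindent\textbf{Remark 4 -- The optimization error.}
Theorem 3 of ELV inherits the condition $\varepsilon_n=o_P(1)$ from their consistency theorem. Their proof applies it after multiplying the objective by $n$, which requires $\varepsilon_n=o_P(1/n)$. The weaker condition cannot suffice. Appendix~\ref{app:cons} shows that $M_n\toP M$ uniformly on a ball around $\theta_0$, and that with high probability $\inf M_n$ is attained in that ball. So $\hat\theta_n=\theta_0+n^{-1/4}(1,0,\ldots,0)\trsp$ has $\varepsilon_n=o_P(1)$, although $\sqrt n|\hat\theta_n-\theta_0|\to\infty$.

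\section{Conclusion}

Optimality of the CVaR threshold bounds the expected excess loss: $2\lambda_2\E z_{\theta_0}(X)\leq1$. This places the population solution inside the region where the variance penalty does not disturb convexity. The asymptotics of PBR then follow as they do for a convex objective, from calculations at one parameter value at a time. Raising the same threshold also shows that the convex relaxation is always tight.

\appendix

\section{Proof of Theorem \ref{thm:relax}}\label{app:relax}

\begin{proof}
Let $(\alpha,w,z)$ be feasible for \eqref{eq:relax} but not for \eqref{eq:pen}. It suffices to find a feasible point of \eqref{eq:pen} with a strictly smaller objective.

Put $c_i=(-w\trsp X_i-\alpha)^+$, so that $z\geq c\geq0$ and $\bar z>\bar c$. By continuity there is $t>0$ for which $y_i=\max(c_i,t)$ satisfies $\bar y=\bar z$. If $y_i\neq t$, then $t<y_i=c_i\leq z_i$. Hence
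\[
\sum_i(z_i^2-y_i^2)\geq2\sum_iy_i(z_i-y_i)=2\sum_i(y_i-t)(z_i-y_i)\geq0,
\]
and so $s^2(y-t1_n)=s^2(y)\leq s^2(z)$. Moreover, $y_i-t=(-w\trsp X_i-\alpha-t)^+$. Thus $(\alpha+t,w,y-t1_n)$ is feasible for \eqref{eq:pen}, and its objective is smaller by $t\beta/(1-\beta)>0$.
\end{proof}

\section{Details of asymptotic theory}

\subsection{From pointwise to uniform convergence}

The following is the standard convexity lemma [\citet{Pol}; Lemma 1 of \citet{HP}].

\begin{lemma}\label{lem:unif}
Let $G\subset\R^p$ be open and convex, and let $f:G\to\R$ be continuous and nonrandom. Suppose the random continuous functions $f_n$ are convex on $G$ with high probability, and $f_n(h)\toP f(h)$ for each $h\in G$. Then $\sup_K|f_n-f|\toP0$ for every compact $K\subset G$.
\end{lemma}
\begin{proof}
Fix $\eta>0$. Cover $K$ by finitely many closed cubes in $G$, on each of which $f$ varies by at most $\eta$. With high probability, $f_n$ is convex and is within $\eta$ of $f$ at all their vertices and centers. On a cube with center $c$ we then have $f_n\leq f(c)+2\eta$ at the vertices, and hence throughout. For $h$ in the cube, $2c-h$ is also in the cube, so
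\[
f_n(h)\geq2f_n(c)-f_n(2c-h)\geq f(c)-4\eta .
\]
Thus $|f_n-f|\leq5\eta$ on $K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:cons}

\begin{proof}
Take $r$ from Lemma~\ref{lem:inside} and fix $0<\delta<r$. The law of large numbers for first and second moments gives $M_n(\theta)\toP M(\theta)$ for each $\theta$. By Lemmas~\ref{lem:jensen}--\ref{lem:unif}, the convergence is uniform on $\{|\theta-\theta_0|\leq\delta\}$. Since $M$ is continuous and $\theta_0$ is its only minimizer, there is $\eta>0$ such that, with high probability, every $\theta$ on the sphere $|\theta-\theta_0|=\delta$ lies in $D_n$ and has $M_n(\theta)-M_n(\theta_0)\geq\eta$.

On this event, let $|\theta'-\theta_0|\geq\delta$, and choose $t\in(0,1]$ so that $\theta=(1-t)\theta_0+t\theta'$ is on the sphere. Lemma~\ref{lem:jensen} gives $\eta\leq t[M_n(\theta')-M_n(\theta_0)]$, so $M_n(\theta')\geq M_n(\theta_0)+\eta$. Therefore
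\[
P(|\hat\theta_n-\theta_0|\geq\delta)\leq P(\varepsilon_n\geq\eta)+o(1)\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}

\begin{proof}
Put
\[
H_n(h)=n[M_n(\theta_0+h/\sqrt n)-M_n(\theta_0)],\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i).
\]

\noindent\textbf{Expansion at a fixed point.}
We first show that, for each $h\in\R^p$,
\begin{equation}\label{eq:point}
H_n(h)-h\trsp S_n\toP\tfrac12h\trsp Vh .
\end{equation}
By Assumption A, $\theta\mapsto m^U_\theta(X_1,X_2)$ is almost surely differentiable at $\theta_0$, and the Lipschitz constant in \eqref{eq:lip} is square integrable. Dominated convergence gives
\begin{equation}\label{eq:L2}
\sqrt n\,\big(m^U_{\theta_0+h/\sqrt n}-m^U_{\theta_0}\big)\to h\trsp\dot m^U\quad\text{in }L_2 .
\end{equation}
The mean of the left side tends to zero by Assumption B. As $h$ is arbitrary, $\E\dot m^U(X_1,X_2)=0$. So $\psi(x)=2\E\dot m^U(x,X)$, which is centered and square integrable.

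Now $H_n(h)-h\trsp S_n=\sqrt n\,\Un k_n$, where
\[
k_n(x,y)=\sqrt n\,\big(m^U_{\theta_0+h/\sqrt n}-m^U_{\theta_0}\big)(x,y)-\tfrac12h\trsp[\psi(x)+\psi(y)].
\]
The mean of $\sqrt n\,\Un k_n$ is $n[M(\theta_0+h/\sqrt n)-M(\theta_0)]$, which tends to $\frac12h\trsp Vh$. To find its variance, note that each pair $\{i,j\}$ shares exactly one index with $2(n-2)$ other pairs, and that disjoint pairs give independent terms. Hence
\[
\Var(\sqrt n\,\Un k_n)=\frac{4(n-2)}{n-1}\Var\E[k_n(X_1,X_2)\mid X_1]+\frac2{n-1}\Var k_n(X_1,X_2).
\]
By \eqref{eq:L2}, $k_n$ is bounded in $L_2$, and $\E[k_n(X_1,X_2)\mid X_1]$ converges in $L_2$ to
\[
h\trsp\E[\dot m^U(X_1,X_2)\mid X_1]-\tfrac12h\trsp\psi(X_1)=0.
\]
So the variance tends to zero, and Chebyshev's inequality gives \eqref{eq:point}.

\medskip
\noindent\textbf{Location of the minimizer.}
By Lemmas~\ref{lem:jensen} and~\ref{lem:inside}, the left side of \eqref{eq:point} is convex on any fixed ball with high probability. By Lemma~\ref{lem:unif}, \eqref{eq:point} therefore holds uniformly on bounded sets.

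The matrix $V$ is nonsingular and $\theta_0$ is a minimizer, so the smallest eigenvalue $\kappa$ of $V$ is positive. Let $h_n=-V^{-1}S_n$, which is bounded in probability because $\E|S_n|^2=\E|\psi(X)|^2$. Fix $\delta>0$. Completing the square, we have, uniformly on the sphere $|h-h_n|=\delta$,
\[
H_n(h)-H_n(h_n)=\tfrac12(h-h_n)\trsp V(h-h_n)+o_P(1).
\]
Thus, with high probability, every $h$ on this sphere satisfies both $H_n(h)-H_n(h_n)\geq\kappa\delta^2/4$ and, by Lemma~\ref{lem:inside}, $\theta_0+h/\sqrt n\in D_n$.

On this event, suppose $\hat h_n=\sqrt n(\hat\theta_n-\theta_0)$ has $|\hat h_n-h_n|\geq\delta$. Choose $t\in(0,1]$ so that $h=(1-t)h_n+t\hat h_n$ is on the sphere. Lemma~\ref{lem:jensen} places no restriction on the endpoint $\hat\theta_n$, so
\[
\kappa\delta^2/4\leq H_n(h)-H_n(h_n)\leq t\,[H_n(\hat h_n)-H_n(h_n)]\leq n\varepsilon_n .
\]
Since $n\varepsilon_n\toP0$, it follows that $P(|\hat h_n-h_n|\geq\delta)\to0$. That is, $\hat h_n=-V^{-1}S_n+o_P(1)$.
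\end{proof}

\end{document}
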